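# The asymptotic storage probability of the generalized Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability $P(m,n)$ that $m$ random bipolar patterns can all be made stable in a generalized Hopfield network of $n$ neurons. We approximate it, uniformly in $m$, by an explicit product. It follows that storage breaks down at $2n-(2+o(1))\sqrt{n\log n}$ patterns, in a window of width $\sqrt{n/\log n}$, and that $P(m,n)$ has a Gumbel limit in this window. When $m/n$ tends to a constant greater than 2, we prove that $P(m,n)=n^{-(m-n)/2+o(n)}$, which is far larger than independence of the neurons would predict.

*Keywords:* Hopfield network; Memory capacity; Linear separability; Poisson approximation; Large deviations

## 1. Introduction

The network of Hopfield (1982) stores patterns as stable states. With outer-product weights, $n$ neurons hold about $n/(4\log n)$ random patterns (McEliece et al., 1987). In a generalized Hopfield network (GHN), the weights may form any real matrix with zero diagonal. Let $P(m,n)$ be the probability that some GHN stores $m$ given random patterns. Ma (1999) proved that
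$$\lim_{n\to\infty}P(n-1,n)=1,\qquad \liminf_{n\to\infty}P(2n,n)\le \tfrac12 .$$
Wu, Ma and Cheng (2004) later gave the value $2(n-1)$ for the capacity. Its leading term agrees with the work of Gardner (1988) and of Venkatesh and Psaltis (1989).

A single neuron is well understood. Cover (1965) counted the separable dichotomies of points in general position. Füredi (1986) showed that the resulting formula is asymptotically correct for random bipolar points, and Tikhomirov (2023) treated more general symmetric distributions. Xie (2026) recently found the asymptotic number of threshold functions on the whole cube.

Single-neuron estimates and a union bound give the leading term $2n$. They do not locate the transition of $P(m,n)$ within the range from $2n-2\sqrt{n\log n}$ to $2n+O(\sqrt n)$, because the $n$ separation problems are dependent: the desired outputs of each neuron are inputs of all the others.

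This paper analyses that dependence. We prove that failures of different neurons are asymptotically independent at the transition, which gives its position, width and limit law. We also find the sharp logarithmic asymptotics of $P(m,n)$ above the capacity, where independence fails. Section 2 states the main theorem, Section 3 proves it, and Section 4 concludes.

## 2. The main theorem

As in Ma (1999), all thresholds are zero. A state $x\in\{-1,1\}^n$ is stable for the zero-diagonal matrix $\mathbf W=(w_{i,j})$ if
$$x_i=\operatorname{sgn}\Big(\sum_{j\ne i}w_{i,j}x_j\Big)\tag{1}$$
for every $i$. We take $\operatorname{sgn}(0)=1$. The proofs also apply if zero sums are forbidden.

**Definition 1.** Neuron $i$ *fails* on a sample set $\{X^1,\dots,X^m\}$ if no choice of its weights satisfies Eq. (1) for all $m$ patterns. The set is *storable* if no neuron fails.

Choose the sample set uniformly among the $m$-subsets of $\{-1,1\}^n$, and let $N$ be the number of failing neurons. Then $P(m,n)=\Pr(N=0)$, which is nonincreasing in $m$. Put
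$$q(m,d)=2^{-(m-1)}\sum_{j\ge d}\binom{m-1}{j},$$
$$b_n=\sqrt{\frac n{\log n}},\qquad a_n=2n-2\sqrt{n\log n}+\frac{b_n}{2}\log(4\pi\log n),$$
with natural logarithms.

**Theorem 1.** *Write $q=q(m,n-1)$ and let $n\to\infty$.*

*(i) Uniformly in $1\le m\le 2^n$,*
$$P(m,n)=(1-q)^n+O(n^{-1/4}\log^3n).\tag{2}$$
*Moreover, for each $\eta>0$, uniformly in $m\ge(1+\eta)n$,*
$$1-P(m,n)=(1+o(1))\big(1-(1-q)^n\big).\tag{3}$$

*(ii) If $(m-a_n)/b_n\to x\in[-\infty,\infty]$, then*
$$P(m,n)\to\exp(-e^x).$$
*For finite $x$, the law of $N$ tends to the Poisson law with mean $e^x$.*

*(iii) If $m/n\to\alpha\in(2,\infty)$, then*
$$P(m,n)=n^{-(m-n)/2+o(n)}.$$

Part (ii) replaces the bounds $n-1$ and $2n$ by a necessary and sufficient condition: $P(m,n)\to1$ exactly when $(m-a_n)/b_n\to-\infty$. It also shows that $P(2n,n)$ and $P(2(n-1),n)$ tend to zero. Thus $2(n-1)$ describes the capacity to first order only.

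Ma (1999, Definition 2) asks for a largest integer function $C(n)$ with $P(C(n),n)\to1$. Since $b_n\to\infty$, the function $C(n)+1$ has this property whenever $C(n)$ does, so there is no largest one. The limit law takes its place.

In the range of part (iii), the product $(1-q)^n$ is $e^{-\Theta(n^2)}$. The true probability is much larger because one approximate linear relation among the neurons can stabilize all of them at once. The weights that achieve this are symmetric, so part (iii) also holds for symmetric Hopfield networks.

## 3. The proof of the main theorem

Let $X$ be an $m\times n$ matrix of independent uniform signs, with rows $X^\mu$ and columns $c_i$. From now on $\Pr$ refers to this model. Let $F_i$ be the event that neuron $i$ fails and $D$ the event that the rows are distinct. Then
$$P(m,n)=\Pr(N=0\mid D),\qquad \Pr(D^c)\le m^22^{-n}.\tag{4}$$

Both main arguments delete a small block of columns. The neurons of the block become conditionally independent if they use only the remaining columns as inputs. At the transition, we control the effect of the deletion by counting. Above the capacity, we need a version of Cover's bound that tolerates small violations and holds outside an event of probability $e^{-\Omega(n^2)}$.

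We write $[m]=\{1,\dots,m\}$ and $\circ$ for the coordinatewise product. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For $T\subset[m]$, $v_T$ is the restriction of $v$ and $Y_T$ is the submatrix with rows in $T$. We identify $\mathbb R^T$ with the vectors supported on $T$. Positive constants $C,\gamma$ may change from line to line and depend on fixed parameters. With $H$ the binary entropy, $\sum_{j\le tm}\binom mj\le2^{H(t)m}$ for $t\le1/2$.

We use the following published results.

**(A)** (Cover, 1965.) For any real $m\times d$ matrix $Y$, the fraction of $c\in\{-1,1\}^m$ with $c\circ Yu>0$ for some $u$ is at most $1-q(m,d)$.

**(B)** (Pajor, 1985.) A family $\mathcal F$ of sign vectors shatters at least $|\mathcal F|$ sets of coordinates. Here $S$ is *shattered* if every sign vector on $S$ is the restriction of a member of $\mathcal F$.

**(C)** (Tikhomirov, 2020.) A random $d\times d$ sign matrix is singular with probability $\rho_d=2^{-d+o(d)}$.

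**(D)** (Erdős, 1945.) If at least $s$ entries of $w$ have modulus at least 1, and $\Lambda\ge1$, then $\Pr(|\langle X^1,w\rangle|\le\Lambda)\le2\Lambda/\sqrt s$.

**(E)** (Talagrand, 1995.) A convex 1-Lipschitz function of independent uniform signs deviates from its mean by at least $r$ with probability at most $Ce^{-\gamma r^2}$, with absolute constants.

**(F)** (Marchenko and Pastur, 1967.) For a random $d\times d$ sign matrix $A$, the expected empirical law of the singular values of $A/\sqrt d$ converges weakly to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.

For a matrix $Y$ with $m$ rows, let $f(Y)$ be the fraction of sign vectors that are not of the form $\operatorname{sgn}(Yu)$. The first lemma is a version of the single-neuron results of Füredi (1986) and Tikhomirov (2023). We prove it in the form needed here.

**Lemma 1.** *For a random $m\times d$ sign matrix $Y$ with $d<m$,*
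$$\mathbb E|f(Y)-q(m,d)|\le3m\rho_d+2^{-m}.$$

**Proof.** Let $\mathcal S$ consist of the $c$ with $c\circ Yu>0$ for some $u$. Let $\mathcal W$ consist of the $c$ with $c\circ Yu\ge0$ for some $u\ne0$. Denote by $f^+$ and $f^-$ the fractions of sign vectors outside $\mathcal S$ and $\mathcal W$. Then $f^--2^{-m}\le f\le f^+$, and $f^+\ge q(m,d)$ by (A). Since $|f-q(m,d)|\le(f^+-f)+(f^+-q(m,d))$, it suffices to show
$$\mathbb Ef^+\le q(m,d)+m\rho_d,\qquad \mathbb Ef^-\ge q(m,d)-m\rho_d.\tag{5}$$
Both families are invariant under negation. We therefore fix the first coordinate to be 1 and regard them as families on $\{2,\dots,m\}$.

Let $S\subset\{2,\dots,m\}$ have complement $R$ in this set, with $|R|<d$. With probability at least $1-m\rho_d$, the rows indexed by $R\cup\{\mu\}$ are linearly independent for every $\mu\in[m]\setminus R$. In that case choose $u$ orthogonal to the rows in $R$ and to no other row, with $(Yu)_1>0$. Small perturbations of $u$ produce every sign pattern on $R$ and preserve the other signs. Hence the complement of $\mathcal S$ does not shatter $S$. There are $2^{m-1}q(m,d)$ sets with $|R|\ge d$, so (B) gives the first inequality in (5).

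Now let $|S|\ge d$, and let $I$ consist of the index 1 and the first $d$ elements of $S$. With probability at least $1-m\rho_d$, every $d$ rows of $Y_I$ are linearly independent. Then $g^{\mathrm T}Y_I=0$ for some $g$ with no zero entry and $g_1>0$. If $c_I=\operatorname{sgn}(g)$ and $c\circ Yu\ge0$, this forces $Y_Iu=0$, so $u=0$. Hence $\mathcal W$ does not shatter $S$, and (B) gives the second inequality. □

Put $k_0=\lceil\log^2n\rceil$ and $q_k=q(m,n-k)$, so that $q_1=q$.

**Lemma 2.** *There is $\varepsilon_n=2^{-n+o(n)}$ such that, for $n\le m\le2n$ and $1\le k\le k_0$,*
$$|\Pr(F_1\cap\dots\cap F_k)-q^k|\le k(q_k-q)q_k^{k-1}+\varepsilon_n .$$

**Proof.** Obtain $Y$ from $X$ by deleting the first $k$ columns, and $X^{(i)}$ by deleting only column $i$. For $i\le k$, let $G_i$ be the event that $c_i$ is not of the form $\operatorname{sgn}(Yu)$. Then $F_i\subset G_i$. Given $Y$, the $G_i$ are independent, each with probability $f(Y)$.

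By Lemma 1 and (C), $\mathbb E|f(Y)-q_k|$ and $\mathbb E|f(X^{(i)})-q|$ are at most some $\varepsilon=2^{-n+o(n)}$, uniformly in $m$ and $k$. Thus
$$|\Pr(G_1\cap\dots\cap G_k)-q_k^k|\le k\varepsilon .$$
The events $G_j$ with $j\ne i$ do not involve $c_i$. Averaging over $c_i$ first gives
$$\Pr\Big((G_i\setminus F_i)\cap\bigcap_{j\ne i}G_j\Big)=\mathbb E\Big[\big(f(Y)-f(X^{(i)})\big)\prod_{j\ne i}\mathbf 1_{G_j}\Big]\le(q_k-q)q_k^{k-1}+(k+1)\varepsilon .$$
These $k$ events cover $\bigcap G_j\setminus\bigcap F_j$. So $\Pr(\bigcap F_j)$ lies within $3k^2\varepsilon$ of the interval
$$\big[\,q_k^k-k(q_k-q)q_k^{k-1},\ q_k^k\,\big].$$
By the mean value theorem this interval contains $q^k$. Take $\varepsilon_n=3k_0^2\varepsilon$. □

The remaining lemmas are for part (iii).

**Definition 2.** Let $0<\theta<1/4$ and $K\ge1$. An $m\times d$ matrix with column space $V$ is *$(\theta,K)$-regular* if, for each $T\subset[m]$ with $|T|=d$, there is a linear map $L_T:\mathbb R^T\to\mathbb R^m$ of norm at most $K$ such that
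$$U_T=\{v-L_Tv_T:v\in V\}$$
has dimension at most $\theta m$.

**Lemma 3.** *The following hold for large $d$.*

*(a) For fixed $t\in(0,1)$, with probability at least $1-e^{-\gamma d^2}$, a random $d\times d$ sign matrix has at most $td$ singular values below $t\sqrt d/2$.*

*(b) Fix $\theta$ and let $m/d\to\alpha>1$. There is $K=K(\theta,\alpha)$ such that a random $m\times d$ sign matrix $Y$ is $(\theta,K)$-regular with probability at least $1-e^{-\gamma d^2}$.*

**Proof.** (a) We follow the concentration method of Guionnet and Zeitouni (2000). Let $s_1\ge\dots\ge s_d$ be the singular values of $A/\sqrt d$. The function
$$\phi_t(A)=\sum_j(s_j-t)_+=\max_{0\le l\le d}(s_1+\dots+s_l-lt)$$
is convex and 1-Lipschitz in the entries of $A$, and so is $\phi_0$. Consider
$$\psi=\sum_j(t-s_j)_+=td-\phi_0+\phi_t .$$
By (F), $\mathbb E\psi\le(t^2/\pi+o(1))d$. If more than $td$ of the $s_j$ are below $t/2$, then $\psi\ge t^2d/2$. Now apply (E) to $\phi_0$ and $\phi_t$.

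(b) Take $t=\theta/2$. By a union bound over at most $2^m$ sets, the conclusion of (a) holds for every $Y_T$ with the required probability. The squared singular values of $Y$ sum to $md$, so at most $td$ singular values exceed $\sqrt{m/t}$. Intersecting the corresponding singular subspaces gives a subspace $M_T\subset\mathbb R^d$ of codimension at most $\theta d$ on which
$$\|Y_Tu\|\ge\tfrac12t\sqrt d\,\|u\|,\qquad\|Yu\|\le\sqrt{m/t}\,\|u\| .$$
Set $L_T(Y_Tu)=Yu$ for $u\in M_T$, and let $L_T$ vanish on $(Y_TM_T)^\perp$. Its norm is at most $2t^{-3/2}\sqrt{m/d}$. The map $u\mapsto Yu-L_TY_Tu$ vanishes on $M_T$, so $\dim U_T\le\theta d$. □

**Lemma 4.** *There is $\Gamma=\Gamma(\theta,K)\ge4$ with the following property. Let $V$ be the column space of a $(\theta,K)$-regular $m\times d$ matrix, where $\theta m\ge1$. Let $S\subset[m]$ satisfy $|S|\ge d+3\theta m$. Then there exist $\tau\in\{-1,1\}^S$ and a list $\mathcal L\subset\{-1,0,1\}^m$ of size at most $2^{4H(2\theta)m}$ for which the following holds.*

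*Whenever a sign vector $c$ and a vector $v\in V$ satisfy $c_S=\tau$ and $c\circ v\ge-1$, some $\xi\in\mathcal L$ agrees with $c$ on $\operatorname{supp}\xi$, and $\operatorname{supp}\xi$ contains all but at most $\theta m$ of the indices with $|v_\mu|\ge\Gamma$.*

**Proof.** *Step 1: choice of $\tau$.* Take disjoint $Z,T'\subset S$ with $|Z|=\lceil2\theta m\rceil$ and $|T'|=d$. A vertex $a$ of the polytope $[-1,1]^Z\cap U_{T'}^\perp$ has at least $\theta m$ coordinates equal to $\pm1$. The vector $a-L_{T'}^{\mathrm T}a$ is orthogonal to $V$, is supported on $S$, equals $a$ on $Z$, and has $\ell_1$ norm at most $(1+K)m$.

Call an index *covered* once one of the vectors constructed has modulus 1 there. Repeat the construction with $Z$ among the uncovered indices for as long as possible. After at most $1/\theta$ steps, fewer than $2\theta m$ indices of $S$ are uncovered.

Combine the vectors with independent coefficients uniform on $[-1,1]$. Each covered coordinate then has modulus below $\theta$ with probability at most $\theta$. So for some choice of coefficients this happens at no more than $\theta m$ covered indices. We obtain $y\perp V$, supported on $S$, and $T\subset S$ with $|T|=d$, such that
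$$\|y\|_1\le(1+K)m/\theta,\qquad|y_\mu|\ge\theta\quad(\mu\in T).$$
Set $\tau=\operatorname{sgn}(y_S)$.

*Step 2: approximation of $v$.* Let $c,v$ be as in the statement. On $S$ we have $|v_\mu|\le\tau_\mu v_\mu+2$, and therefore
$$\theta\|v_T\|_1\le\sum_{\mu\in S}|y_\mu|(\tau_\mu v_\mu+2)=2\|y\|_1 .$$
With $M=2(1+K)\theta^{-3}$, the set $Q=\{\mu\in T:|v_\mu|>M\}$ thus has at most $\theta m$ elements. The vector $v'=v-L_Tv_{T\setminus Q}$ satisfies $\|v-v'\|\le KM\sqrt m$. It lies in $U_T+L_T\mathbb R^Q$, a space of dimension at most $2\theta m$.

Put $\Gamma=4KM\theta^{-1/2}$. The set $E=\{\mu:|v_\mu-v'_\mu|>\Gamma/4\}$ has at most $\theta m$ elements. Define $\xi_\mu=\operatorname{sgn}(v'_\mu)$ if $\mu\notin E$ and $|v'_\mu|>\Gamma/2$, and $\xi_\mu=0$ otherwise. If $\xi_\mu\ne0$, then $\xi_\mu v_\mu>1$, which forces $c_\mu=\xi_\mu$. If $|v_\mu|\ge\Gamma$ and $\mu\notin E$, then $\xi_\mu\ne0$.

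*Step 3: counting.* Each of $Q$ and $E$ has at most $2^{H(2\theta)m}$ possible values. Fix $Q$, and consider the sets $\{\mu:v'_\mu>\Gamma/2\}$ as $v'$ ranges over $U_T+L_T\mathbb R^Q$.

They shatter no set $I$ with $|I|>2\theta m$. Indeed, take a nonzero $g\in\mathbb R^I$ orthogonal to that space, with $\sum g_\mu\ge0$. If $\{\mu\in I:v'_\mu>\Gamma/2\}=\{\mu:g_\mu>0\}$, then
$$0<\sum_\mu g_\mu(v'_\mu-\Gamma/2)=-\frac\Gamma2\sum_\mu g_\mu\le0,$$
which is impossible. By (B), there are at most $2^{H(2\theta)m}$ such sets, and the same holds for $\{\mu:v'_\mu<-\Gamma/2\}$. These two sets and $E$ determine $\xi$. Let $\mathcal L$ be the list of all $\xi$ that arise. □

**Lemma 5.** *Fix $\alpha>2$ and $\delta>0$, and let $m/d\to\alpha$. There is $\theta=\theta(\alpha,\delta)$ such that the following holds for every $K$ and all large $d$. Let $Y$ be a $(\theta,K)$-regular $m\times d$ matrix. Let $\mathcal A(Y)$ be the set of sign vectors $c$ for which some $v=Yu$ satisfies*
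$$c\circ v\ge-1,\qquad|\{\mu:|v_\mu|\ge\Gamma(\theta,K)\}|\ge\delta m.\tag{6}$$
*Then $|\mathcal A(Y)|\le2^me^{-\gamma m}$.*

**Proof.** Choose an integer $b$ and then $\theta\in(0,1/4)$ so that
$$\frac1\alpha+3\theta<\frac12\Big(1-\frac1b\Big),\qquad\theta+4H(2\theta)<\frac\delta b.\tag{7}$$
Split $[m]$ into $b$ blocks of size at most $\lceil m/b\rceil$. For a block $R$, let $\mathcal A_R$ consist of the $c$ admitting a $v$ in (6) with $|v_\mu|\ge\Gamma$ at $\delta m/b$ or more indices of $R$. These $b$ families cover $\mathcal A(Y)$, so it suffices to bound each of them.

For each $\sigma\in\{-1,1\}^R$, apply (B) to $\{c\in\mathcal A_R:c_R=\sigma\}$. This bounds $|\mathcal A_R|$ by the number of pairs $(\sigma,S)$ such that this family shatters $S\subset[m]\setminus R$. By Hoeffding's inequality and the first condition in (7), at most $2^me^{-\gamma m}$ pairs have $|S|<d+3\theta m$.

Fix any other $S$, and take $\tau$ and $\mathcal L$ from Lemma 4. If $(\sigma,S)$ is counted, some $c\in\mathcal A_R$ has $c_R=\sigma$ and $c_S=\tau$. Then $\sigma$ agrees with some $\xi\in\mathcal L$ on $R\cap\operatorname{supp}\xi$, and this set has at least $(\delta/b-\theta)m$ elements. The number of possible $\sigma$ is therefore at most
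$$2^{|R|}\,2^{(4H(2\theta)+\theta-\delta/b)m}\le2^{|R|}e^{-\gamma m}.$$
Summing over at most $2^{m-|R|}$ sets $S$ finishes the proof. □

The last lemma adapts to inequalities a conditioning argument that Kahn, Komlós and Szemerédi (1995, Lemma 2) used for exact null vectors.

**Lemma 6.** *Let $1\le s\le n\le\ell\le m$ and $\Lambda\ge1$. Let $\mathcal E$ be the event that some $w\in\mathbb R^n$ has at least $s$ entries of modulus at least 1, while $Xw$ has at least $\ell$ entries of modulus at most $\Lambda$. Then*
$$\Pr(\mathcal E)\le2^{6m}(2\Lambda/\sqrt s)^{\ell-n}.$$

**Proof.** On $\mathcal E$, there are $T\subset[m]$ with $|T|=\ell$, $J\subset[n]$ with $|J|=s$, and $\sigma\in\{-1,1\}^n$ for which the polyhedron
$$\{w:\ \sigma_jw_j\ge\mathbf 1_{j\in J}\ \ (j\le n),\quad-\Lambda\le\langle X^\mu,w\rangle\le\Lambda\ \ (\mu\in T)\}$$
is nonempty. It contains no line, so it has a vertex, which is the unique solution of $n$ of the constraints taken as equalities.

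There are at most $2^m4^n2^{n+2\ell}\le2^{6m}$ choices of $T,J,\sigma$ and these constraints. Fix one and condition on the at most $n$ rows that occur in the chosen constraints. This determines $w$. The choice contributes only if $w$ exists, is unique and satisfies $|w_j|\ge1$ on $J$. At least $\ell-n$ further rows in $T$ must then satisfy their constraints. They are independent of $w$ and of one another, so (D) applies. □

**The Proof of the Main Theorem.** (i) Put $h=\sqrt{\log n/n}$ and $\lambda=\lambda(m)=nq$. Note that $\lambda$ is nondecreasing in $m$. Let $m_-=\lfloor2n-4nh\rfloor$, and let $m_+$ be the least $m$ with $\lambda\ge\frac14\log n$. Hoeffding's inequality gives $\lambda(m_-)\le n^{-2}$ for large $n$. Since $\lambda(2n)\ge n/2$, we have $m_-<m_+\le2n$.

Let $m_-\le m\le2n$ and $\beta_j=2^{-(m-1)}\binom{m-1}j$. For $j\le n+1/h$,
$$\beta_j/\beta_{j-1}=(m-j)/j\ge1-Ch .$$
For $n-k_0\le d\le n$, the first $\lfloor1/h\rfloor$ terms of $q(m,d)$ therefore sum to at least $\gamma\beta_{d-1}/h$. Hence
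$$q(m,d-1)\le(1+Ch)\,q(m,d).\tag{8}$$
Since $q(m+1,d)=\frac12(q(m,d)+q(m,d-1))$, it follows that $\lambda(m_+)=\frac14\log n+o(1)$. Since $k_0^2h\to0$, Eq. (8) also gives $q_k-q\le Ckhq$ and $q_k^{k-1}\le2q^{k-1}$ for $k\le k_0$.

Define
$$S_k=\mathbb E\binom Nk=\binom nk\Pr(F_1\cap\dots\cap F_k),\qquad S_k^*=\binom nkq^k .$$
For $m_-\le m\le m_+$, Lemma 2 yields
$$\sum_{k\le k_0}|S_k-S_k^*|\le Ch(\lambda+\lambda^2)e^\lambda+k_0n^{k_0}\varepsilon_n=O(n^{-1/4}\log^3n).\tag{9}$$
By the Bonferroni inequalities, $\Pr(N=0)$ differs from $\sum_{k<k_0}(-1)^kS_k$ by at most $S_{k_0}$. The same holds for $(1-q)^n$ and the $S_k^*$. Also $S^*_{k_0}\le(e\lambda/k_0)^{k_0}\le1/n$. With Eq. (4), this proves Eq. (2) for $m_-\le m\le m_+$.

Both $P(m,n)$ and $(1-q)^n$ are nonincreasing in $m$. The latter is at least $1-n^{-2}$ at $m_-$ and at most $n^{-1/4}$ at $m_+$. So Eq. (2) holds for every $m$.

If $\lambda\ge n^{-1/5}$, Eq. (3) follows from Eq. (2). Suppose that $\lambda<n^{-1/5}$, so that $m\le2n$. We may assume $\eta<1/2$. With $m_0=\lceil(1+\eta)n\rceil$ and $n$ large,
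$$q\ge2^{-m_0}\binom{m_0-1}{m_0-n}\ge2^{-m_0}3^{m_0-n}\ge2^{-n}(3/2)^{\eta n}.$$
Errors of size $2^{-n+o(n)}$ are therefore $o(\lambda)$. Also $q_2-q=\beta_{n-2}\le\beta_{n-1}/\eta\le q/\eta$. Lemma 2 now gives $S_1=(1+o(1))\lambda$ and $S_2=O(\lambda^2)+o(\lambda)=o(\lambda)$. Since $S_1-S_2\le\Pr(N>0)\le S_1$, both sides of Eq. (3) equal $(1+o(1))\lambda$.

(ii) Let $x$ be finite and put $z=(2n-m-1)/\sqrt{m-1}$. Then
$$z^2/2=\log n-\tfrac12\log(4\pi\log n)-x+o(1).$$
As $z\to\infty$ and $z=o(n^{1/6})$, the normal approximation of the binomial tail (Feller, 1968, Section VII.6) gives
$$\lambda=(1+o(1))\frac{ne^{-z^2/2}}{z\sqrt{2\pi}}\to e^x .$$
In particular $m_-\le m\le m_+$ for large $n$. By Eq. (9), $S_k\to e^{kx}/k!$ for every fixed $k$. The method of factorial moments and Eq. (4) give the Poisson limit, and hence the limit of $P(m,n)$. The cases $x=\pm\infty$ follow by monotonicity.

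(iii) *Upper bound.* Fix $\delta\in(0,1/2)$, and put $k=k_0$ and $d=n-k$. Take $\theta$ from Lemma 5, then $K$ from Lemma 3, then $\Gamma$ from Lemma 4. Apply Lemma 6 with
$$s=\lfloor n/(2k)\rfloor,\qquad\ell=\lceil(1-\delta)m\rceil,\qquad\Lambda=k(\Gamma+1).$$
This gives
$$\Pr(\mathcal E)\le n^{-((1-\delta)m-n)/2+o(n)}.\tag{10}$$

Suppose that $N=0$ and that $\mathcal E$ does not occur. For each $i$, choose $w^i$ with $w^i_i=0$ and $\operatorname{sgn}(Xw^i)=c_i$. Rescale it by a positive factor as follows.

- If $w^i$ has at least $s$ nonzero entries, make its $s$th largest modulus equal to 1. As $\mathcal E$ does not occur, at least $\delta m$ entries of $Xw^i$ exceed $\Lambda$ in modulus.
- Otherwise, make every nonzero entry of $Xw^i$ exceed $\Lambda$ in modulus. There are at least $\delta m$ such entries unless $c_i$ has fewer than $\delta m$ negative entries.

In both cases fewer than $s$ entries of $w^i$ exceed 1 in modulus. Join $i$ and $j$ if $|w^i_j|>1$ or $|w^j_i|>1$. This graph has average degree at most $2s-2$. By Turán's theorem it has an independent set $B$ of size $k$.

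Let $Y$ be $X$ with the columns in $B$ deleted. For $i\in B$, the vector $v=k^{-1}\sum_{j\notin B}w^i_jc_j$ differs from $k^{-1}Xw^i$ by at most 1 in every coordinate. Hence either $c_i$ and $v$ satisfy (6), or $c_i$ has fewer than $\delta m$ negative entries. Let $\mathcal A'(Y)$ be the union of $\mathcal A(Y)$ and the sign vectors of the latter kind. We have shown that $c_i\in\mathcal A'(Y)$ for all $i\in B$.

Now fix $B$ in advance. If $Y$ is $(\theta,K)$-regular, Lemma 5 and Hoeffding's inequality give $|\mathcal A'(Y)|\le2^me^{-\gamma m}$. The $k$ deleted columns are independent of $Y$ and of one another. Lemma 3 and a union bound over $B$ yield
$$\Pr(N=0,\ \mathcal E^c)\le\binom nk\big(e^{-\gamma d^2}+e^{-\gamma km}\big)=e^{-\Omega(n\log^2n)}.$$
Combining this with Eqs. (4) and (10), and then letting $\delta\to0$, we obtain $P(m,n)\le n^{-(m-n)/2+o(n)}$.

*Lower bound.* Let $\Omega$ be the set of $w\in[1,2]^n$ with $\|Xw\|_\infty<1$, and let $Z\le1$ be its volume. If $w\in\Omega$, set $w_{i,j}=-w_iw_j$ for $i\ne j$. Every pattern $x=X^\mu$ then satisfies
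$$x_i\sum_{j\ne i}w_{i,j}x_j=w_i\big(w_i-x_i\langle x,w\rangle\big)>0 .$$
Therefore $P(m,n)\ge\Pr(Z>0,\ D)$.

Let $p(w)=\Pr(|\langle X^1,w\rangle|<1)$, and let $\bar p$ be its average over $[1,2]^n$. Then $\bar p$ is the probability that a sum of $n$ independent variables, uniform on $[-2,-1]\cup[1,2]$, lies in $(-1,1)$. The local limit theorem for bounded densities (Feller, 1971, Section XV.5) gives $\bar p\ge\gamma/\sqrt n$. By Fubini's theorem and Jensen's inequality,
$$\mathbb E[Z\mathbf 1_D]\ge\int_{[1,2]^n}\big(p(w)-m2^{-n}\big)_+^m\,dw\ge(\bar p-m2^{-n})^m\ge C^{-n}n^{-m/2}.\tag{11}$$

Fix $t\in(0,1)$ and apply Lemma 3(a) to the first $n$ rows of $X$. Outside an event of probability $e^{-\gamma n^2}$, at least $(1-t)n$ singular values of $X$ are at least $t\sqrt n/2$. Every $w\in\Omega$ has $\|w\|^2+\|Xw\|^2\le4n+m$. So, outside that event,
$$Z\le e^{4n+m}\int_{\mathbb R^n}e^{-\|w\|^2-\|Xw\|^2}dw=\frac{e^{4n+m}\pi^{n/2}}{\sqrt{\det(I+X^{\mathrm T}X)}}\le C^nn^{-(1-t)n/2}.$$
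Consequently
$$\mathbb E[Z\mathbf 1_D]\le e^{-\gamma n^2}+C^nn^{-(1-t)n/2}\Pr(Z>0,\ D).$$
Comparison with Eq. (11) gives $P(m,n)\ge n^{-(m-n)/2-tn/2-o(n)}$. Since $t$ is arbitrary, the proof is complete. □

## 4. Conclusion

The memory capacity of the GHN is set by the first neuron to fail. This happens about $2\sqrt{n\log n}$ patterns before $2n$, and the storage probability has a Gumbel limit there. At a fixed load above 2, the storage probability is $n^{-(m-n)/2+o(n)}$, and this rate is attained by sample sets that lie close to one hyperplane. We have not determined the exact rate of decay between these two regimes. At $m=2n$, the theorem gives only $P(2n,n)=O(n^{-1/4}\log^3n)$.

## References

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

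Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

Feller, W. (1968, 1971). *An introduction to probability theory and its applications*, Vol. I (3rd ed.) and Vol. II (2nd ed.). Wiley.

Füredi, Z. (1986). Random polytopes in the d-dimensional cube. *Discrete & Computational Geometry*, 1, 315–319.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, 21, 257–270.

Guionnet, A., & Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5, 119–136.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences USA*, 79, 2554–2558.

Kahn, J., Komlós, J., & Szemerédi, E. (1995). On the probability that a random ±1-matrix is singular. *Journal of the American Mathematical Society*, 8, 223–240.

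Ma, J. (1999). The asymptotic memory capacity of the generalized Hopfield network. *Neural Networks*, 12, 1207–1212.

Marchenko, V. A., & Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 457–483.

McEliece, R. J., Posner, E. C., Rodemich, E. R., & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33, 461–482.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.

Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. *Annals of Mathematics*, 191, 593–634.

Tikhomirov, K. (2023). On the probability that convex hull of random points contains the origin. arXiv:2304.13133.

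Venkatesh, S. S., & Psaltis, D. (1989). Linear and logarithmic capacities in associative neural networks. *IEEE Transactions on Information Theory*, 35, 558–568.

Wu, J., Ma, J., & Cheng, Q. (2004). Further results on the asymptotic memory capacity of the generalized Hopfield network. *Neural Processing Letters*, 20, 23–38.

Xie, X. (2026). Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756.
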